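\documentclass[12pt,draftclsnofoot,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,bm,cite}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Enc}{{\sf Enc}}
\newcommand{\T}{{\sf T}}
\newcommand{\nn}[1]{[\![#1]\!]}

\begin{document}
\title{Worst-Case Limits of Federated Learning via Quantized Compressed Sensing with Sparsification-Only Error Feedback}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle
\vspace{-18mm}

\begin{abstract}
In this paper, we study the worst-case limits of FedQCS, a federated learning framework in which each device keeps $S$ of $N$ gradient entries and sends $M\geq S$ Gaussian measurements of them, each quantized with $Q$ bits. The framework feeds back the sparsification error but not the reconstruction error. We show that this feedback amplifies the reconstruction error. For smooth losses, one device with exact gradients, and $S$ dividing $N$, a bound $\epsilon$ on the normalized squared reconstruction error guarantees convergence if and only if $\epsilon<S/N$. Below this threshold, we find the exact worst-case error floor for heterogeneous devices. We then analyze the actual encoder, for one reused sensing matrix and losses that may depend on it. Let $4\leq S\leq N/4$ and $M_\star=\min\{S^{3/2},\sqrt{NS}\}$. With probability $0.99$, for every deterministic memoryless reconstruction rule, two devices with gradient dissimilarity $\zeta$ can hold the gradient norm above $\zeta M_\star/(2^QM)$, up to a logarithmic factor. If $2^QM$ is below $M_\star$ by a logarithmic factor, every such rule whose normalized error is bounded away from one diverges on a smooth convex loss, even with one device. Both bounds are tight up to logarithms when $M/S$ and $2^QM/M_\star$ exceed a logarithmic factor.
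\end{abstract}

\section{Introduction}
In federated learning, a parameter server (PS) trains a model from gradients computed at wireless devices, and the cost of uploading these gradients makes lossy compression necessary. A standard method is to send only the $S$ largest of the $N$ gradient entries and to add the remaining entries to the next gradient. This method, called error feedback, is well understood when the \emph{entire} compression error is fed back \cite{Stich:18,Stich:20}. The theory covers sparsification combined with quantization \cite{Basu:19}, and tight analyses have recently been obtained \cite{Thomsen:26}.

Compression based on compressed sensing has a different structure. A device knows which entries it has dropped, but it does not know the error of the sparse recovery algorithm, which runs at the PS. The FedQCS framework of Oh, Lee, Jeon, and Poor \cite{FedQCS} accordingly feeds back the dropped entries only. It sends the retained entries through quantized compressed sensing (QCS), using $M$ Gaussian measurements and a $Q$-bit Lloyd-Max quantizer. The same feedback appears in the earlier analog scheme of \cite{Amiri:20} and in the vector-quantized successor of FedQCS \cite{FedVQCS}. A different design, with feedback at the PS, is studied in \cite{Tang:21}.

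Theorem~2 of \cite{FedQCS} proves convergence when the squared gradient error is at most $\epsilon\|\nabla F\|^2$ for some $\epsilon<1$, a condition of the type used for biased gradient methods \cite{Ajalloeian:20}. This assumption is motivated in \cite{FedQCS} by the accuracy of sparse recovery. Sparse recovery, however, controls the error relative to the \emph{transmitted} vector, which contains gradients accumulated over many iterations. The analyses in \cite{Amiri:20,FedVQCS} also account for reconstruction error, and they provide upper bounds. The limits of QCS itself are known for a \emph{single} vector. With one-bit Gaussian measurements, the uniform error for $S$-sparse vectors is of order $S/M$ up to logarithms \cite{Jacques:13,Matsumoto:24}, and nearly tight lower bounds for approximately sparse vectors appear in \cite{Chen:26}. To our knowledge, no existing result determines how accurate the reconstruction must be, or how many measurements are needed, for the training to converge.

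In this paper, we answer both questions in the worst case. We measure accuracy by a uniform bound $\epsilon$ on the normalized squared error of reconstructing a transmitted vector, called the NMSE. Our contributions are as follows.
\begin{itemize}
\item We find the largest tolerable NMSE. Suppose that $S$ divides $N$. If $\epsilon<S/N$, the worst-case floor of the squared gradient norm over smooth losses is exactly $\frac{\epsilon N}{S-\epsilon N}\zeta^2$, where $\zeta^2$ bounds the dispersion of the local gradients. If $\epsilon\geq S/N$, convergence can fail with one device and exact gradients (Theorems~\ref{Thm:Upper} and \ref{Thm:Tight}).

\item We prove that the actual encoder of FedQCS suffers from this amplification. Let $M\geq S$, $4\leq S\leq N/4$, and $M_\star=\min\{S^{3/2},\sqrt{NS}\}$. With probability $0.99$ over the sensing matrix, every deterministic memoryless reconstruction rule has a worst-case floor of at least $(M_\star/(2^QM))^2\zeta^2$, up to a logarithmic factor (Theorem~\ref{Thm:Floor}). If $2^QM$ is below $M_\star$ by a logarithmic factor, then every such rule with NMSE bounded away from one drives a smooth convex loss to infinity, with one device and exact gradients (Theorem~\ref{Thm:Diverge}).

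\item We match both bounds up to logarithms when $M/S$ and $2^QM/M_\star$ exceed a logarithmic factor (Theorem~\ref{Thm:Achieve}). For fixed $Q$ and accurate decoders, the number of measurements that guarantees convergence is therefore $M_\star$ up to logarithms. In contrast, $\mathcal{O}(S\ln(eN/S))$ measurements suffice for one device with exact gradients if the feedback is either removed or made complete.
\end{itemize}
The losses in our lower bounds depend on the sensing matrix. The bounds thus limit guarantees that hold for all losses with one matrix, which is the ``for-all'' setting adopted in \cite{Tang:21} for a matrix that is reused during training.

\subsubsection*{Notation}
We write $[n]=\{1,\ldots,n\}$, and $\|\cdot\|$ is the Euclidean norm. The vector ${\bf a}_{\mathcal{I}}$ agrees with ${\bf a}$ on $\mathcal{I}$ and is zero elsewhere, $|{\bf a}|$ is the entrywise absolute value, and ${\bf 1}$ is the all-one vector. The symbols $c,C,c_0,C_0,\ldots$ denote positive absolute constants in the theorems and in Appendix~\ref{Apdx:Achieve}.

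\section{System Model}\label{Sec:Model}
We consider $K$ devices with local losses $F_k:\mathbb{R}^N\to\mathbb{R}$ and weights $\rho_k>0$ that sum to one. The global loss is $F=\sum_k\rho_kF_k$. FedQCS splits the model into blocks and compresses them separately, so we treat one block of length $N$. We assume $1\leq S\leq\min\{M,N\}$ throughout.

{\bf Operations at the wireless devices:}
At iteration $t$, device $k$ obtains a local gradient ${\bf g}_k^{(t)}$ at the parameter vector ${\bf w}_t$. Starting from ${\bf\Delta}_k^{(1)}={\bf 0}$, it computes
\begin{align}\label{eq:EF}
\bar{\bf g}_k^{(t)}={\bf g}_k^{(t)}+{\bf\Delta}_k^{(t)},\qquad
{\bf v}_k^{(t)}={\sf Top}_S\big(\bar{\bf g}_k^{(t)}\big),\qquad
{\bf\Delta}_k^{(t+1)}=\bar{\bf g}_k^{(t)}-{\bf v}_k^{(t)},
\end{align}
where ${\sf Top}_S$ keeps $S$ entries of largest magnitude, with ties broken arbitrarily. The device sends the signal $\Enc({\bf v}_k^{(t)})$, where
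\begin{align}
\Enc({\bf v})=\big({\sf Q}({\bf A}{\bf v}/\|{\bf v}\|),\ \|{\bf v}\|\big),
\end{align}
and only the norm is sent if ${\bf v}={\bf 0}$. The matrix ${\bf A}\in\mathbb{R}^{M\times N}$ has independent $\mathcal{N}(0,1)$ entries and is drawn once. The map ${\sf Q}$ applies the optimal $2^Q$-level quantizer for $\mathcal{N}(0,1)$ to each entry. This is the encoder of \cite{FedQCS} in an equivalent normalization. We denote the set of finite quantizer thresholds by $\mathcal{T}$. The optimal quantizer is unique, so that $\mathcal{T}=-\mathcal{T}$ and $0\in\mathcal{T}$, and its mean square error is at most $C_04^{-Q}$ \cite[Secs.~5 and 6]{Graf:00}.

{\bf Operations at the parameter server:}
The PS forms a vector $\hat{\bf g}^{(t)}$ and updates
\begin{align}
{\bf w}_{t+1}={\bf w}_t-\eta\,\hat{\bf g}^{(t)},
\end{align}
with a learning rate $\eta>0$. A \emph{reconstruction rule} is any fixed function that maps the $K$ signals of the current iteration to $\hat{\bf g}^{(t)}$. It may depend on ${\bf A}$ and may have any complexity. Both the estimate-and-aggregate and the aggregate-and-estimate strategies of \cite{FedQCS} are reconstruction rules once their random seeds are fixed. A \emph{decoder} is a function ${\sf D}$ of a single signal, and it defines the rule $\hat{\bf g}^{(t)}=\sum_k\rho_k{\sf D}(\Enc({\bf v}_k^{(t)}))$. We say that ${\sf D}$ has NMSE at most $\epsilon$ if
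\begin{align}\label{eq:NMSE}
\|{\sf D}(\Enc({\bf v}))-{\bf v}\|^2\leq\epsilon\|{\bf v}\|^2\quad\text{for every $S$-sparse }{\bf v}.
\end{align}

\section{Tolerable Reconstruction Error of FedQCS}\label{Sec:Error}
In this section, we determine what an NMSE bound alone implies for convergence. We first bound the size of the transmitted vectors. We then derive a convergence rate and show that its threshold and its floor are exact. Let $P=\lceil N/S\rceil$.

\subsection{Size of the Transmitted Vectors}
For ${\bf x}\in\mathbb{R}^N$, append zeros to reach length $PS$, sort the entries by decreasing magnitude, and cut them into $P$ consecutive groups of size $S$. Let $\Phi({\bf x})$ be the sum of the Euclidean norms of the groups, so that $\Phi({\bf x})\leq\sqrt{P}\|{\bf x}\|$. This decomposition is familiar from compressed sensing \cite{Candes:06}. Here it serves as a potential function for error feedback.

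\begin{prop}\label{Prop:Potential}
For every input sequence, the recursion \eqref{eq:EF} satisfies, with the index $k$ omitted,
\begin{align}
\|{\bf v}^{(t)}\|\leq\sqrt{P}\,\|{\bf g}^{(t)}\|+\Phi({\bf\Delta}^{(t)})-\Phi({\bf\Delta}^{(t+1)}).
\end{align}
\end{prop}
\begin{IEEEproof}
The first $j$ sorted groups contain the $jS$ largest entries. Hence the squared norms of the sorted groups majorize those of any other partition into $P$ groups of size $S$. Since the square root is concave, $\Phi({\bf x})$ is the minimum of $\sum_{\mathcal{I}}\|{\bf x}_{\mathcal{I}}\|$ over all such partitions. Using the sorted partition of ${\bf\Delta}^{(t)}$, we obtain
\[
\Phi(\bar{\bf g}^{(t)})\leq\Phi({\bf\Delta}^{(t)})+\sum_{\mathcal{I}}\|{\bf g}^{(t)}_{\mathcal{I}}\|\leq\Phi({\bf\Delta}^{(t)})+\sqrt{P}\|{\bf g}^{(t)}\|.
\]
Sparsification removes exactly the first sorted group, so $\Phi(\bar{\bf g}^{(t)})=\|{\bf v}^{(t)}\|+\Phi({\bf\Delta}^{(t+1)})$.
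\end{IEEEproof}

\subsection{Convergence Rate Analysis}
The analysis uses three assumptions.

{\em Assumption 1:} The gradient of $F$ is $\beta$-Lipschitz, and $F\geq F^\star$.

{\em Assumption 2:} With $\E_t$ denoting expectation conditioned on the first $t-1$ iterations,
\[
\sum_k\rho_k\E_t\big[{\bf g}_k^{(t)}\big]=\nabla F({\bf w}_t),\qquad
\sum_k\rho_k\E_t\big[\|{\bf g}_k^{(t)}-\nabla F({\bf w}_t)\|^2\big]\leq\zeta^2.
\]

{\em Assumption 3:} The PS has estimates satisfying $\|\hat{\bf v}_k^{(t)}-{\bf v}_k^{(t)}\|^2\leq\epsilon\|{\bf v}_k^{(t)}\|^2$ for all $k$ and $t$.

The parameter $\zeta$ covers both heterogeneity and mini-batch noise. It is zero for one device with exact gradients. We consider two ways of using the estimates. \emph{Plain aggregation} sets $\hat{\bf g}^{(t)}=\sum_k\rho_k\hat{\bf v}_k^{(t)}$. \emph{Pruned aggregation} first sets to zero every entry of $\hat{\bf v}_k^{(t)}$ whose magnitude is at most $\sqrt{\epsilon}\|{\bf v}_k^{(t)}\|$. The PS can do this because it receives the norm.

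\begin{thm}\label{Thm:Upper}
Suppose that Assumptions 1--3 hold. Let $(\kappa,\Gamma)=(\sqrt{\epsilon P},P)$ for plain aggregation and $(\kappa,\Gamma)=(4\sqrt{\epsilon S},P^{3/2})$ for pruned aggregation. If $\omega\triangleq\kappa^2+25\beta\eta\Gamma<1$, then
\begin{align}\label{eq:Upper}
\frac1T\sum_{t=1}^T\E\big[\|\nabla F({\bf w}_t)\|^2\big]\leq\frac{2\{F({\bf w}_1)-F^\star\}}{(1-\omega)\eta T}+\frac{\omega}{1-\omega}\,\zeta^2.
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Upper}.
\end{IEEEproof}

If $\kappa<1$ and $\eta$ is proportional to $1/\sqrt{T}$, the bound approaches the floor $\kappa^2\zeta^2/(1-\kappa^2)$ at the rate $\mathcal{O}(1/\sqrt{T})$. If $\kappa<1$ and $\zeta=0$, a small fixed learning rate gives the rate $\mathcal{O}(1/T)$ with no floor.

\subsection{Tightness of the Analysis}
For the lower bounds, we fix arbitrary $\beta>0$, $\bar\eta>0$, and ${\bf w}_1$. A \emph{convex instance} consists of convex local losses with $\beta$-Lipschitz gradients such that $F$ attains its minimum and Assumption~2 holds with the exact gradients ${\bf g}_k^{(t)}=\nabla F_k({\bf w}_t)$. Every statement about the iterates of a convex instance holds simultaneously for all $\eta\in(0,\bar\eta]$. The next proposition reduces the construction of such instances to the study of constant inputs.

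\begin{prop}\label{Prop:Trap}
Let ${\bf g}=\sum_k\rho_k{\bf g}_k\neq{\bf 0}$. Suppose that the constant inputs ${\bf g}_k^{(t)}={\bf g}_k$ produce an eventually periodic sequence $\hat{\bf g}^{(t)}$, and that the sum of ${\bf g}^\T\hat{\bf g}^{(t)}$ over a period is nonpositive. Then there is a convex instance with $\zeta^2=\sum_k\rho_k\|{\bf g}_k-{\bf g}\|^2$ and $\nabla F({\bf w}_t)={\bf g}$ for all $t$. If the sum is negative, then $F({\bf w}_t)\to\infty$.
\end{prop}
\begin{IEEEproof}
The number $J=\sup_{T\geq0}\sum_{t\leq T}{\bf g}^\T\hat{\bf g}^{(t)}$ is finite and nonnegative. Let $a=\|{\bf g}\|^2/\beta$, and let $\phi(z)$ be the Huber function, equal to $z^2/(2a)$ for $|z|\leq a$ and to $|z|-a/2$ otherwise. Define
\[
F({\bf w})=\phi\big({\bf g}^\T({\bf w}-{\bf w}_1)+a+\bar\eta J\big),\qquad F_k({\bf w})=F({\bf w})+({\bf g}_k-{\bf g})^\T{\bf w}.
\]
By induction on $T$, the argument of $\phi$ at ${\bf w}_{T+1}$ is $a+\bar\eta J-\eta\sum_{t\leq T}{\bf g}^\T\hat{\bf g}^{(t)}\geq a$, and therefore $\nabla F_k({\bf w}_{T+1})={\bf g}_k$. If the sum over a period is negative, this argument tends to infinity.
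\end{IEEEproof}

\begin{thm}\label{Thm:Tight}
Suppose that $S$ divides $N$, and let $\epsilon>0$. There are estimates satisfying Assumption~3 for which plain aggregation behaves as follows.
\begin{enumerate}
\item If $\epsilon\geq S/N$, there is a convex instance with $K=1$ and $\zeta=0$ such that $\nabla F({\bf w}_t)={\bf 1}$ for all $t$. If $\epsilon>S/N$, then also $F({\bf w}_t)\to\infty$.
\item If $\epsilon<S/N$, there is a convex instance with $K=2$, suitable weights, and $\zeta>0$ such that $\|\nabla F({\bf w}_t)\|^2=\frac{\epsilon P}{1-\epsilon P}\zeta^2$ for all $t$.
\end{enumerate}
\end{thm}
\begin{IEEEproof}
Let $\hat{\bf v}={\bf v}-\sqrt{\epsilon/N}\,\|{\bf v}\|{\bf 1}$ and $\kappa=\sqrt{\epsilon P}$. Under a constant input $\pm{\bf 1}$, the recursion \eqref{eq:EF} selects $S$ entries that have waited longest. From iteration $P$ on, it cycles through $P$ disjoint supports, and every transmitted entry equals $\pm P$. Thus $\|{\bf v}^{(t)}\|=P\sqrt{S}$, and the estimates sum to $P(\pm1-\kappa){\bf 1}$ over a period.

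The first claim follows from Proposition~\ref{Prop:Trap} with ${\bf g}_1={\bf 1}$. For the second claim, take ${\bf g}_1={\bf 1}$, ${\bf g}_2=-{\bf 1}$, and $\rho_1=(1+\kappa)/2$. Then $\hat{\bf g}^{(t)}$ sums to zero over a period, while ${\bf g}=\kappa{\bf 1}$ and $\zeta^2=(1-\kappa^2)N$.
\end{IEEEproof}

Theorems~\ref{Thm:Upper} and \ref{Thm:Tight} show that the feedback multiplies the effective NMSE by exactly $N/S$. They do not contradict Theorem~2 of \cite{FedQCS}, whose hypothesis is stated relative to $\nabla F$. They show that its condition $\epsilon<1$ becomes $\epsilon<S/N$ when $\epsilon$ is the quantity that sparse recovery controls.

\section{Measurement Requirement of FedQCS}\label{Sec:Measure}
The error in Theorem~\ref{Thm:Tight} is chosen adversarially, and a well-designed decoder might be expected to avoid it. In this section, we show that the encoder itself creates harmful errors. Define
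\begin{align}
W=\min\Big\{S,\frac NS\Big\},\qquad M_\star=S\sqrt{W},\qquad\chi=\frac{M_\star}{2^QM},\qquad\Lambda=\ln\frac{e\,2^QMN}{S^2}.
\end{align}

\subsection{Construction of Hard Gradients}
Our gradients have a few \emph{fast} entries, which are sent at every iteration, and many \emph{slow} entries, which are sent in turn.

\begin{prop}\label{Prop:Cycle}
Let ${\bf a},{\bf p}_1,\ldots,{\bf p}_d$ have disjoint supports. Suppose that ${\bf a}$ has $m<S$ nonzero entries, all of magnitude at least one. Suppose that ${\bf p}_j$ has $S-m$ nonzero entries, all of magnitude $c_j$, where $1>c_1>\cdots>c_d>1-1/d$. Under the constant input ${\bf a}+\frac1d\sum_j{\bf p}_j$, the recursion \eqref{eq:EF} gives
\[
{\bf v}^{(t)}={\bf a}+\frac{\min\{t,d\}}{d}\,{\bf p}_j,\qquad j\equiv t\pmod d.
\]
\end{prop}
\begin{IEEEproof}
Assume the claim for all earlier iterations, and let $n=\min\{t,d\}$. On the support of ${\bf p}_l$, the entries of $\bar{\bf g}^{(t)}$ have magnitude $n_lc_l/d<1$, where $n_l\leq d$ counts the inputs accumulated there. Hence the support of ${\bf a}$ is selected. We have $n_j=n$. For $l\neq j$, either $n_l\leq n-1$, or $l>t=j$ and $n_l=n$. In the first case $n_lc_l\leq n(1-1/d)<nc_j$, and in the second case $c_l<c_j$. Hence the other selected entries are those of ${\bf p}_j$.
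\end{IEEEproof}

With unit fast entries, ${\bf a}$ carries a fraction of about $m/S$ of the energy of each transmitted vector, but it dominates the gradient once $m\gg S/d$. Our aim is to hide ${\bf a}$ from the PS. Unlike the indistinguishable pairs for a single vector in \cite{Chen:26}, our vectors cannot be chosen freely in a Euclidean ball, because Proposition~\ref{Prop:Cycle} needs slow entries of nearly equal magnitude. We therefore choose their signs so that all measurements stay away from the thresholds. The following proposition adapts the second moment method for symmetric binary perceptrons \cite{Aubin:19} to this purpose.

\begin{prop}\label{Prop:Margin}
Let $0<\gamma\leq1/100$ and $n\leq M$, and let ${\bf G}\in\mathbb{R}^{M\times n}$ have independent $\mathcal{N}(0,1)$ entries. Let $\mathcal{I}_1,\ldots,\mathcal{I}_s$ be a partition of $[n]$ with $|\mathcal{I}_x|\geq n/(2s)$, and let $L^2=10\ln\frac{2sM}{\gamma n}$. For $i\in[M]$, let $\mathcal{B}_i=-\mathcal{B}_i$ be a Borel subset of $\mathbb{R}$ with standard Gaussian measure at most $\gamma n/M$. With probability at least $1-80\gamma$, at least $2^{n-1}e^{-4\gamma n}$ vectors ${\bf u}\in\{\pm1\}^n$ satisfy
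\begin{align}\label{eq:Margin}
({\bf G}{\bf u})_i/\sqrt{n}\notin\mathcal{B}_i\ \ \forall i\in[M],\qquad\|{\bf G}{\bf u}_{\mathcal{I}_x}\|_\infty\leq L\sqrt{|\mathcal{I}_x|}\ \ \forall x\in[s].
\end{align}
\end{prop}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Margin}.
\end{IEEEproof}

\subsection{Lower Bounds}
The first bound applies to every reconstruction rule, including joint decoding of the devices.

\begin{thm}\label{Thm:Floor}
Suppose that $W\geq4$, $K=2$, and $\rho_1=\rho_2=1/2$. With probability at least $0.99$ over ${\bf A}$, for every reconstruction rule and every $\zeta>0$, there is a convex instance such that
\begin{align}
\|\nabla F({\bf w}_t)\|^2\geq\frac{c\,\chi^2}{\Lambda}\,\zeta^2\quad\text{for all }t.
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Floor}.
\end{IEEEproof}

When $M\geq CS\Lambda$, an NMSE of order $(\Lambda S/(2^QM))^2=\Lambda^2\chi^2/W$ is attainable, as shown in Appendix~\ref{Apdx:Achieve}. Up to logarithms, the floor in Theorem~\ref{Thm:Floor} is thus $W$ times this NMSE multiplied by $\zeta^2$. The next theorem shows that for large $\chi$, training can fail without any heterogeneity or noise.

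\begin{thm}\label{Thm:Diverge}
For every $\epsilon\in(0,1)$ there is $c_\epsilon>0$ with the following property. Suppose that
\begin{align}\label{eq:Few}
2^QM\leq c_\epsilon\,M_\star/\sqrt{\ln(eW)}.
\end{align}
With probability at least $0.99$ over ${\bf A}$, for every decoder with NMSE at most $\epsilon$, there is a convex instance with $K=1$ and $\zeta=0$ such that $\nabla F({\bf w}_t)$ is a nonzero constant and $F({\bf w}_t)\to\infty$.
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Diverge}.
\end{IEEEproof}

Hiding one fixed set of fast entries is not enough for Theorem~\ref{Thm:Diverge}. A decoder could output zero on that set and still descend along the slow entries. The proof therefore uses signals in which any one of many groups of entries could be the fast group, with its signs reversed. An accurate decoder has to commit to the signs of many of these groups, and one of them then moves the model uphill.

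\subsection{Achievability}
\begin{thm}\label{Thm:Achieve}
There is an absolute constant $C$ with the following property. Suppose that $M\geq CS\Lambda$ and $\bar\kappa\triangleq C\Lambda\chi\leq1/2$. With probability at least $0.99$ over ${\bf A}$, there is a decoder with NMSE at most $1/16$ such that, under Assumptions 1 and 2 and for every $\eta\leq\bar\kappa^2/(25\beta P^{3/2})$,
\begin{align}
\frac1T\sum_{t=1}^T\E\big[\|\nabla F({\bf w}_t)\|^2\big]\leq\frac{4\{F({\bf w}_1)-F^\star\}}{\eta T}+4C^2\Lambda^2\chi^2\zeta^2.
\end{align}
\end{thm}
\begin{IEEEproof}
See Appendix~\ref{Apdx:Achieve}.
\end{IEEEproof}

The floors in Theorems~\ref{Thm:Floor} and \ref{Thm:Achieve} differ by a factor $\mathcal{O}(\Lambda^3)$. For fixed $\epsilon\in[1/16,1)$ and $M\geq CS\Lambda$, the critical values of $2^QM$ in Theorems~\ref{Thm:Diverge} and \ref{Thm:Achieve} differ by a factor $\mathcal{O}(\Lambda^{3/2})$. Since $\Lambda$ depends only on $Q$, $M/S$, and $N/S$, these gaps stay bounded in the proportional regime analyzed in \cite{FedQCS}. The polynomial cost in $M$ concerns a fixed quantizer. It can instead be paid with about $\frac12\log_2W$ bits per measurement. The decoder in Theorem~\ref{Thm:Achieve} uses exhaustive search, and we make no claim about its efficiency.

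\vspace{2mm}
{\bf Remark 1 (Comparison to No Feedback and Complete Feedback):}
Let $Q=1$, and let $M$ be a large constant multiple of $S\ln(eN/S)$. By Appendix~\ref{Apdx:Achieve}, with probability $0.99$ there is a decoder with NMSE at most $1/32$ whose output $\hat{\bf v}$ is $S$-sparse and satisfies $\|\hat{\bf v}\|=\|{\bf v}\|$. For ${\bf v}={\sf Top}_S({\bf x})$, the error is $2S$-sparse, so $|{\bf x}^\T(\hat{\bf v}-{\bf v})|\leq\sqrt2\|{\bf v}\|\|\hat{\bf v}-{\bf v}\|\leq\|{\bf v}\|^2/4$. Hence
\[
\|{\bf x}-\hat{\bf v}\|^2\leq\|{\bf x}\|^2-\tfrac12\|{\bf v}\|^2\leq\big(1-\tfrac{S}{2N}\big)\|{\bf x}\|^2.
\]
For one device with exact gradients, this contraction implies convergence at small learning rates, both without feedback \cite{Ajalloeian:20} and with feedback of the entire error ${\bf x}-\hat{\bf v}$ \cite{Stich:20}. If $N\leq S^2$ and $N/S$ is large, Theorem~\ref{Thm:Diverge} shows that the same encoder and decoder diverge under the feedback \eqref{eq:EF}.

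\section{Conclusion}
In this paper, we have shown that feeding back only the sparsification error makes FedQCS sensitive to the reconstruction error. With plain aggregation and $S$ dividing $N$, the worst-case NMSE threshold is exactly $S/N$. For a reused Gaussian matrix and accurate memoryless decoders, the critical value of $2^QM$ is $\min\{S^{3/2},\sqrt{NS}\}$ up to logarithms. Our hard losses depend on the matrix, so the results do not predict failure on a typical dataset. The lower bounds also do not cover a new matrix at each iteration, specially designed matrices, or a PS that decodes many iterations jointly. Determining how much these changes can save is a natural direction for future research.

\appendices
\section{Proof of Theorem~\ref{Thm:Upper}}\label{Apdx:Upper}
Let ${\bm\xi}_k^{(t)}$ be the estimate that enters the aggregation, after pruning if it is used, minus ${\bf v}_k^{(t)}$.

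\emph{Step 1: A telescoping bound for the error.} We omit the index $k$ in this step. We construct seminorms $V_t$ on $\mathbb{R}^N$ with $V_1=0$ such that, for all ${\bf h}$,
\begin{align}\label{eq:Tele}
|{\bf h}^\T{\bm\xi}^{(t)}|\leq\kappa\big\{\|{\bf h}\|\|{\bf g}^{(t)}\|+V_t({\bf h})-V_{t+1}({\bf h})\big\},\qquad V_{t+1}({\bf h})\leq\|{\bf h}\|\|\bar{\bf g}^{(t)}\|.
\end{align}
For plain aggregation, Proposition~\ref{Prop:Potential} gives \eqref{eq:Tele} with $V_t({\bf h})=\|{\bf h}\|\Phi({\bf\Delta}^{(t)})/\sqrt{P}$.

For pruned aggregation, let $\mathcal{S}$ be the set selected at iteration $t$. Let $\tau_t$ be the $S$-th largest magnitude in $\bar{\bf g}^{(t)}$, with $\tau_0=0$. Assumption~3 implies that ${\bm\xi}^{(t)}$ is supported on $\mathcal{S}$ and that $\|{\bm\xi}^{(t)}\|_\infty\leq2\sqrt\epsilon\|{\bf v}^{(t)}\|$. Since $\|{\bf\Delta}^{(t)}\|_\infty\leq\tau_{t-1}$, we have
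\[
0\leq\|{\bf v}^{(t)}\|-\sqrt S\tau_t\leq\|{\bf g}^{(t)}\|+\sqrt S(\tau_{t-1}-\tau_t).
\]
Using $\tau_t\|{\bf h}_{\mathcal{S}}\|_1\leq|{\bf h}|^\T|{\bf v}^{(t)}|$ and $\|{\bf h}_{\mathcal{S}}\|_1\leq\sqrt S\|{\bf h}\|$, we obtain
\[
|{\bf h}^\T{\bm\xi}^{(t)}|\leq2\sqrt\epsilon\|{\bf v}^{(t)}\|\|{\bf h}_{\mathcal{S}}\|_1\leq2\sqrt{\epsilon S}\Big\{|{\bf h}|^\T|{\bf v}^{(t)}|+\|{\bf h}\|\big(\|{\bf g}^{(t)}\|+\sqrt S(\tau_{t-1}-\tau_t)\big)\Big\}.
\]
Entrywise, $|{\bf v}^{(t)}|\leq|{\bf g}^{(t)}|+|{\bf\Delta}^{(t)}|-|{\bf\Delta}^{(t+1)}|$. Therefore \eqref{eq:Tele} holds with
\[
V_t({\bf h})=\tfrac12\big(|{\bf h}|^\T|{\bf\Delta}^{(t)}|+\sqrt S\tau_{t-1}\|{\bf h}\|\big).
\]

\emph{Step 2: Energy bounds.} Define the norm $\nn{{\bf x}}=(\sum_{t=1}^T\sum_k\rho_k\E\|{\bf x}_k^{(t)}\|^2)^{1/2}$, which we also apply to sequences that do not depend on $k$. All norms below are finite by induction on $t$. Let $G=\nn{{\bf g}}$.

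We have $\|{\bf\Delta}_k^{(t+1)}\|^2\leq(1-1/P)\|\bar{\bf g}_k^{(t)}\|^2$ and ${\bf\Delta}_k^{(1)}={\bf 0}$, so $\nn{{\bf\Delta}}\leq(1-\frac1{2P})\nn{\bar{\bf g}}$. Together with $\nn{\bar{\bf g}}\leq G+\nn{{\bf\Delta}}$ and $\|{\bf v}_k^{(t)}\|^2=\|\bar{\bf g}_k^{(t)}\|^2-\|{\bf\Delta}_k^{(t+1)}\|^2$, this gives
\begin{align}\label{eq:Energy}
\nn{{\bf\Delta}}\leq\nn{\bar{\bf g}}\leq2PG,\qquad\nn{{\bf v}}^2\leq\nn{\bar{\bf g}}^2-\nn{{\bf\Delta}}^2\leq4PG^2.
\end{align}
Since $\kappa<1$, we have $\nn{{\bm\xi}}\leq\nn{{\bf v}}/\sqrt P$ for plain aggregation and $\nn{{\bm\xi}}\leq\nn{{\bf v}}$ for pruned aggregation. In both cases, ${\bf u}_t=\sum_k\rho_k({\bf g}_k^{(t)}+{\bm\xi}_k^{(t)})$ satisfies $\nn{{\bf u}}\leq3\Gamma G/P$.

\emph{Step 3: Descent.} Following \cite{Stich:18}, we use the virtual iterate ${\bf z}_t={\bf w}_t-\eta\sum_k\rho_k{\bf\Delta}_k^{(t)}$, which satisfies ${\bf z}_{t+1}={\bf z}_t-\eta{\bf u}_t$. Let ${\bf h}_t=\nabla F({\bf z}_t)$, $H=\nn{{\bf h}}$, and $U^2=\sum_{t\leq T}\E\|\nabla F({\bf w}_t)\|^2$. For each device, summation by parts gives
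\[
\sum_{t=1}^T\{V_t({\bf h}_t)-V_{t+1}({\bf h}_t)\}\leq\sum_{t=1}^{T-1}V_{t+1}({\bf h}_{t+1}-{\bf h}_t)\leq\beta\eta\sum_{t=1}^{T}\|{\bf u}_t\|\|\bar{\bf g}_k^{(t)}\|.
\]
By \eqref{eq:Tele}, \eqref{eq:Energy}, and the Cauchy--Schwarz inequality,
\begin{align}\label{eq:Bias}
\sum_{t,k}\rho_k\E|{\bf h}_t^\T{\bm\xi}_k^{(t)}|\leq\kappa HG+6\beta\eta\Gamma G^2.
\end{align}
Smoothness gives $F({\bf z}_{t+1})\leq F({\bf z}_t)-\eta{\bf h}_t^\T{\bf u}_t+\frac{\beta\eta^2}2\|{\bf u}_t\|^2$. The vector ${\bf h}_t$ is determined by the first $t-1$ iterations. Summing over $t$ and using Assumption~2, \eqref{eq:Bias}, and $(\Gamma/P)^2\leq\Gamma$, we obtain
\[
2\sum_t\E\big[{\bf h}_t^\T\nabla F({\bf w}_t)\big]\leq\frac{2\{F({\bf w}_1)-F^\star\}}\eta+2\kappa HG+21\beta\eta\Gamma G^2.
\]
The left side equals $H^2+U^2-\sum_t\E\|{\bf h}_t-\nabla F({\bf w}_t)\|^2$. The subtracted sum is at most $(2\beta\eta PG)^2\leq4\beta\eta\Gamma G^2$. Since $2\kappa HG\leq H^2+\kappa^2G^2$, it follows that
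\[
U^2\leq2\{F({\bf w}_1)-F^\star\}/\eta+\omega G^2.
\]
Assumption~2 gives $G^2\leq U^2+T\zeta^2$, and rearranging proves \eqref{eq:Upper}.

\section{Proof of Proposition~\ref{Prop:Margin}}\label{Apdx:Margin}
Let $\delta=\gamma n/M$ and $\delta'=2se^{-L^2/2}=\delta^5/(2s)^4$. Let $Z$ be the number of vectors satisfying \eqref{eq:Margin}. For a fixed ${\bf u}$ and a row $i$, the variables $X_x=({\bf G}{\bf u}_{\mathcal{I}_x})_i/\sqrt{|\mathcal{I}_x|}$ are independent standard Gaussians. The indicator that row $i$ violates \eqref{eq:Margin} is $b_1({\bf X})+b_2({\bf X})$, where $b_1$ indicates a violation of the first condition and $b_2$ indicates a violation of the second condition only. Both functions are invariant under ${\bf X}\to-{\bf X}$, and $\E b_1\leq\delta$ and $\E b_2\leq\delta'$. The violation probability $\pi_i\leq2\delta\leq1/2$ does not depend on ${\bf u}$, so
\[
\E Z=2^n\prod_i(1-\pi_i)\geq2^ne^{-4\gamma n}.
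\]

For a second vector ${\bf u}'$, let $r={\bf u}^\T{\bf u}'/n$ and $r_x={\bf u}_{\mathcal{I}_x}^\T{\bf u}'_{\mathcal{I}_x}/|\mathcal{I}_x|$. The pairs $(X_x,X_x')$ are independent and have correlations $r_x$. The Hermite expansion of an even function contains only terms of even total degree. Hence even functions $\phi,\psi$ satisfy
\[
|{\rm Cov}(\phi({\bf X}),\psi({\bf X}'))|\leq\max_xr_x^2\,(\E\phi^2\,\E\psi^2)^{1/2}.
\]
The function $b_1$ depends on a single standard Gaussian variable, whose two copies have correlation $r$. The one-dimensional case of the same bound gives ${\rm Cov}(b_1({\bf X}),b_1({\bf X}'))\leq\delta r^2$. The covariance of the two violation indicators is thus at most $\delta r^2+3\sqrt{\delta'}\sum_xr_x^2$. Since the rows are independent and $(1-\pi_i)^{-2}\leq4$,
\[
\frac{\E Z^2}{(\E Z)^2}\leq\E_{{\bf u},{\bf u}'}\exp\Big(4\gamma nr^2+12M\sqrt{\delta'}\sum_xr_x^2\Big),
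\]
where ${\bf u}$ and ${\bf u}'$ are independent and uniform.

The mean $\bar r$ of $l$ independent uniform signs satisfies $\E e^{al\bar r^2}\leq(1-2a)^{-1/2}$ for $0\leq a<1/2$. Moreover, $M\sqrt{\delta'}\sum_x|\mathcal{I}_x|^{-1}\leq M\frac{\delta}{4s^2}\frac{2s^2}n=\gamma/2$. The Cauchy--Schwarz inequality now gives
\[
\frac{\E Z^2}{(\E Z)^2}\leq(1-16\gamma)^{-1/4}\prod_x\Big(1-\frac{48M\sqrt{\delta'}}{|\mathcal{I}_x|}\Big)^{-1/4}\leq(1-40\gamma)^{-1/4}\leq1+20\gamma.
\]
By Chebyshev's inequality, $Z\geq\E Z/2$ with probability at least $1-80\gamma$.

\section{Proof of Theorem~\ref{Thm:Floor}}\label{Apdx:Floor}
Let $\gamma=10^{-5}$, $m=\lfloor S/W\rfloor\geq S/(2W)$, and $n=S-2m\geq S/2$.

\emph{Step 1: Fast entries.} Apply Proposition~\ref{Prop:Margin} to the first $2m$ columns of ${\bf A}$, with $s=2$ and empty sets $\mathcal{B}_i$. With probability at least $1-80\gamma$, there are sign vectors ${\bm\sigma}_1,{\bm\sigma}_2$, supported on the two halves of $[2m]$, such that $\|{\bf A}{\bm\sigma}_l\|_\infty\leq L\sqrt m$. Here $L^2=10\ln\frac{2M}{\gamma m}\leq C\Lambda$. Define
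\[
\theta=\frac{\gamma n^{3/2}}{2^{Q+2}LM\sqrt m},\qquad{\bf f}=\theta({\bm\sigma}_1-{\bm\sigma}_2),\qquad
{\bf b}=\begin{cases}2({\bm\sigma}_1+{\bm\sigma}_2),&\theta\leq1,\\{\bf 0},&\theta>1.\end{cases}
\]
Then ${\bf b}^\T{\bf f}=0$, the first $2m$ entries of ${\bf b}\pm{\bf f}$ have magnitude at least one, and $\|{\bf A}{\bf f}\|_\infty\leq2\theta L\sqrt m$.

\emph{Step 2: Slow entries.} Condition on the first $2m$ columns, and let $\nu^2=\|{\bf b}\|^2+\|{\bf f}\|^2+n$. Let $\mathcal{B}_i$ be the set of $z$ for which at least one of $({\bf A}{\bf b})_i\pm\sqrt nz$ is within distance $2\theta L\sqrt m$ of $\nu\mathcal{T}$. This set is symmetric. Since the Gaussian density is below $1/2$, its Gaussian measure is at most $2^{Q+2}\theta L\sqrt{m/n}=\gamma n/M$.

Since $2m+\lfloor W\rfloor n\leq N$, the remaining coordinates contain $\lfloor W\rfloor$ disjoint sets of size $n$. Apply Proposition~\ref{Prop:Margin} with $s=1$ to each set. By Markov's inequality, with probability at least $1-160\gamma$, at least half of these sets support a sign vector that satisfies the first condition of \eqref{eq:Margin}. Call these vectors ${\bf u}_1,\ldots,{\bf u}_d$, where $d\geq W/4$. The total failure probability is at most $240\gamma<0.01$.

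The two vectors ${\bf b}\pm{\bf f}+{\bf u}_j$ have norm $\nu$. In each row, their normalized measurements lie in the interior of the same quantizer cell. By continuity, this remains true when ${\bf u}_j$ is replaced by ${\bf p}_j=c_j{\bf u}_j$, for numbers $1>c_1>\cdots>c_d>1-1/d$ close enough to one. The two norms also remain equal. Since $\mathcal{T}$ is symmetric,
\begin{align}\label{eq:Same}
\Enc\big(a({\bf b}+{\bf f}+{\bf p}_j)\big)=\Enc\big(a({\bf b}-{\bf f}+{\bf p}_j)\big)\quad\text{for all }a\neq0,\ j\in[d].
\end{align}

\emph{Step 3: Two indistinguishable inputs.} Let ${\bf h}={\bf b}+\frac1d\sum_j{\bf p}_j$ and $a=\zeta/\|{\bf h}\|$. For $\varsigma\in\{\pm1\}$, consider the constant inputs
\[
{\bf g}_1=a(\varsigma{\bf f}+{\bf h}),\qquad{\bf g}_2=a(\varsigma{\bf f}-{\bf h}).
\]
Their mean is ${\bf g}=\varsigma a{\bf f}$ and their dispersion is $\zeta^2$. By Proposition~\ref{Prop:Cycle}, from iteration $d$ on, the devices cyclically encode $a({\bf b}+\varsigma{\bf f}+{\bf p}_j)$ and $-a({\bf b}-\varsigma{\bf f}+{\bf p}_j)$. By \eqref{eq:Same}, the signals do not depend on $\varsigma$. Thus $\hat{\bf g}^{(t)}$ is eventually periodic, and its sum over a period does not depend on $\varsigma$. For at least one value of $\varsigma$, Proposition~\ref{Prop:Trap} applies.

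Finally, $\|{\bf h}\|^2\leq8m+S/d\leq12S/W$ and $\|{\bf f}\|^2=2m\theta^2\geq\gamma^2S^3/(64\cdot4^QL^2M^2)$. Hence
\[
\|{\bf g}\|^2=\frac{\|{\bf f}\|^2}{\|{\bf h}\|^2}\,\zeta^2\geq\frac{\gamma^2\chi^2}{768L^2}\,\zeta^2,
\]
which proves the theorem.

\section{Proof of Theorem~\ref{Thm:Diverge}}\label{Apdx:Diverge}
Define
\[
\lambda=1-\sqrt\epsilon,\quad\gamma=\frac{(\lambda/16)^4}{10},\quad q=\Big\lfloor\frac NS\Big\rfloor,\quad s=\Big\lfloor\frac{\lambda^2W}{800}\Big\rfloor,\quad L^2=10\ln\frac{2sM}{\gamma S},\quad r=\frac{3L}{\sqrt s}.
\]
Since $M\geq S$, condition \eqref{eq:Few} with $c_\epsilon\leq1$ implies $S\geq W\geq c_\epsilon^{-2}$ and $M/S\leq\sqrt W$. In particular, $L^2$ is at most $\ln(eW)$ times a constant depending on $\epsilon$. Also $q\geq W/2$. For $c_\epsilon$ small enough, we therefore have
\begin{align}\label{eq:Param}
s\geq2,\qquad\gamma S\geq\ln2,\qquad2^Qr\leq\gamma S/M,\qquad\sqrt{q/s}\geq20/\lambda.
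\end{align}

\emph{Step 1: Supports with many stable sign vectors.} Write $S=m_1+\cdots+m_s$ with $m_x\in\{\lfloor S/s\rfloor,\lceil S/s\rceil\}$. Choose disjoint groups of coordinates $\mathcal{I}_{x,z}$ of size $m_x$, for $x\in[s]$ and $z\in[q]$. Each $y\in[q]^s$ defines a support $\mathcal{S}_y=\bigcup_x\mathcal{I}_{x,y(x)}$ of size $S$.

Call a sign vector ${\bf u}$ on a group $\mathcal{I}$ \emph{balanced} if $\|{\bf A}{\bf u}\|_\infty\leq L\sqrt{|\mathcal{I}|}$. Let $\mathcal{V}_y$ be the set of sign vectors ${\bf u}$ on $\mathcal{S}_y$ that are balanced on each of its groups and for which every entry of ${\bf A}{\bf u}/\sqrt S$ is at distance more than $r$ from $\mathcal{T}$. Note that $\mathcal{V}_y=-\mathcal{V}_y$. Call $y$ \emph{good} if $|\mathcal{V}_y|\geq2^Se^{-5\gamma S}$.

The $r$-neighborhood of $\mathcal{T}$ has Gaussian measure at most $2^Qr$. By \eqref{eq:Param} and Proposition~\ref{Prop:Margin}, each $y$ is good with probability at least $1-80\gamma$. By Markov's inequality, at least half of all $y$ are good with probability at least $1-160\gamma\geq0.99$. Fix such a matrix ${\bf A}$ and a decoder ${\sf D}$ satisfying \eqref{eq:NMSE}. All randomness below is auxiliary.

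\emph{Step 2: A common reference vector.} Draw ${\bm\sigma}$ independently on each group, uniformly among the balanced sign vectors. If a group has no balanced sign vector, draw uniformly among all its sign vectors. Such a group belongs to no good support. The distribution on every group is symmetric.

For good $y$, let ${\bf u}_y$ be a nearest point of $\mathcal{V}_y$ to ${\bm\sigma}_{\mathcal{S}_y}$, chosen as an odd function of ${\bm\sigma}_{\mathcal{S}_y}$. We bound their distance by a standard blowing-up argument. Let $f$ be the Hamming distance to $\mathcal{V}_y$ on the uniform cube $\{\pm1\}^{\mathcal{S}_y}$. The bounded differences inequality \cite{McDiarmid:89} gives $\ln\E e^{a(f-\E f)}\leq a^2S/8$ for all real $a$. By Jensen's inequality and optimization over $a$, the mean of $f$ on any set of density at least $e^{-5\gamma S}$ is within $S\sqrt{5\gamma/2}$ of $\E f$.

We apply this to $\mathcal{V}_y$, on which $f=0$, and to the superset of $\mathcal{V}_y$ on which ${\bm\sigma}_{\mathcal{S}_y}$ is uniform. This gives $\E f({\bm\sigma}_{\mathcal{S}_y})\leq S\sqrt{10\gamma}$, and hence
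\begin{align}\label{eq:Near}
\E\|{\bm\sigma}_{\mathcal{S}_y}-{\bf u}_y\|\leq2(10\gamma)^{1/4}\sqrt S=\lambda\sqrt S/8.
\end{align}

For $j\in[q]$, let $\nu_j=\sqrt{S-j\theta}$. The number $\theta>0$ serves only to break ties. It is small enough that $\nu_q\geq\frac34\sqrt S$, and it is further restricted in Step~3. Define
\[
\hat{\bf u}_{y,j}={\sf D}\big(\Enc(\nu_j{\bf u}_y/\sqrt S)\big),
\]
which depends on ${\bm\sigma}$ only through ${\bm\sigma}_{\mathcal{S}_y}$. By \eqref{eq:NMSE}, we have $\|\hat{\bf u}_{y,j}\|\leq2\sqrt S$ and ${\bf u}_y^\T\hat{\bf u}_{y,j}\geq\lambda\nu_j\sqrt S\geq\frac34\lambda S$. Together with \eqref{eq:Near}, this yields
\begin{align}\label{eq:Corr}
\E\big[{\bm\sigma}_{\mathcal{S}_y}^\T\hat{\bf u}_{y,j}\big]\geq\lambda S/2\quad\text{for every good $y$ and every }j.
\end{align}

\emph{Step 3: A random gradient.} Independently of ${\bm\sigma}$, draw $x\in[s]$ and $z\in[q]$ uniformly, and let $\mathcal{I}=\mathcal{I}_{x,z}$. Define $y_1,\ldots,y_q\in[q]^s$ by setting $y_j(x)=z$ and, for each $x'\neq x$, letting $j\mapsto y_j(x')$ be an independent uniform permutation of $[q]$. Any two of the supports $\mathcal{S}_{y_j}$ intersect exactly in $\mathcal{I}$. For each $j$, the vector $y_j$ is uniform on $[q]^s$ and independent of $x$.

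Let $\mathcal{J}=\{j:y_j\text{ is good}\}$ and $d=|\mathcal{J}|$. For $j\in\mathcal{J}$, define
\[
c_j=\sqrt{1-\frac{j\theta}{S-|\mathcal{I}|}},\qquad{\bf p}_j=c_j({\bf u}_{y_j})_{\mathcal{S}_{y_j}\setminus\mathcal{I}},\qquad\text{and let}\qquad{\bf g}=-{\bm\sigma}_{\mathcal{I}}+\frac1d\sum_{j\in\mathcal{J}}{\bf p}_j.
\]
Sums over an empty $\mathcal{J}$ are taken to be zero. We have $\|-{\bm\sigma}_{\mathcal{I}}+{\bf p}_j\|=\nu_j$. As $\theta\to0$,
\[
\Big\|\frac{{\bf A}(-{\bm\sigma}_{\mathcal{I}}+{\bf p}_j)}{\nu_j}-\frac{{\bf A}{\bf u}_{y_j}}{\sqrt S}\Big\|_\infty\to\frac{\|{\bf A}({\bm\sigma}_{\mathcal{I}}+({\bf u}_{y_j})_{\mathcal{I}})\|_\infty}{\sqrt S}\leq2L\sqrt{\frac2s}<r,
\]
because both sign vectors on $\mathcal{I}$ are balanced. There are finitely many outcomes. We can therefore fix $\theta$ so that, for all outcomes, the left side is below $r$ and $c_j>1-1/q$. By the definition of $\mathcal{V}_{y_j}$, we then have
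\[
{\sf D}\big(\Enc(-{\bm\sigma}_{\mathcal{I}}+{\bf p}_j)\big)=\hat{\bf u}_{y_j,j}.
\]
If $d\geq1$, Proposition~\ref{Prop:Cycle} shows that the constant input ${\bf g}$ eventually makes the PS cycle through these vectors. By Proposition~\ref{Prop:Trap}, it suffices to find an outcome with
\[
X\triangleq\sum_{j\in\mathcal{J}}{\bf g}^\T\hat{\bf u}_{y_j,j}<0.
\]

\emph{Step 4: The expected drift is uphill.} For $j\in\mathcal{J}$, let ${\bf e}_j=\frac1d\sum_{l\in\mathcal{J}\setminus\{j\}}{\bf p}_l$, so that $\|{\bf e}_j\|^2\leq S/d$. Write $X=-X_1+X_2+X_3$, where
\[
X_1=\sum_{j\in\mathcal{J}}{\bm\sigma}_{\mathcal{I}}^\T\hat{\bf u}_{y_j,j},\qquad
X_2=\frac1d\sum_{j\in\mathcal{J}}{\bf p}_j^\T\hat{\bf u}_{y_j,j},\qquad
X_3=\sum_{j\in\mathcal{J}}{\bf e}_j^\T\hat{\bf u}_{y_j,j}.
\]
Given $y_j$ and ${\bm\sigma}$, the group $\mathcal{I}$ is uniform among the $s$ groups of $\mathcal{S}_{y_j}$. Since $y_j$ is good with probability at least $1/2$, \eqref{eq:Corr} and \eqref{eq:Param} give
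\[
\E X_1\geq\frac{q\lambda S}{4s}\geq5S\sqrt{q/s}.
\]
The Cauchy--Schwarz inequality gives $X_2\leq2S$.

The term $X_3$ accounts for output of the decoder outside the true support. Fix $j$ and a good $y$. For $a\in[s]$, let
\[
\bar{\bf e}_a=\E\big[{\bf e}_j\,\big|\,x=a,\ y_j=y,\ {\bm\sigma}_{\mathcal{S}_y}\big].
\]
The set $\mathcal{J}$ does not depend on ${\bm\sigma}$. For $l\neq j$, the vector ${\bf p}_l$ is an odd function of ${\bm\sigma}_{\mathcal{S}_{y_l}}$, and $\mathcal{S}_{y_l}$ meets $\mathcal{S}_y$ only in $\mathcal{I}_{a,y(a)}$. Hence $\bar{\bf e}_a$ is an odd function of the restriction of ${\bm\sigma}$ to $\mathcal{I}_{a,y(a)}$ alone. It follows that $\bar{\bf e}_1,\ldots,\bar{\bf e}_s$ are independent and have mean zero. Therefore
\[
\E\big[{\bf e}_j^\T\hat{\bf u}_{y,j}\,\big|\,y_j=y\big]
=\frac1s\E\Big[\sum_a\bar{\bf e}_a^\T\hat{\bf u}_{y,j}\Big]
\leq\frac{2\sqrt S}s\Big(\sum_a\E\|\bar{\bf e}_a\|^2\Big)^{1/2}
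\leq\frac{2S}{\sqrt s}\,\E\big[d^{-1}\,\big|\,y_j=y\big]^{1/2}.
\]
Let $\pi_j=1/d$ for $j\in\mathcal{J}$ and $\pi_j=0$ otherwise, so that $\sum_j\pi_j\leq1$. Averaging over $y$ and summing over $j$, with Jensen's inequality in both steps, gives
\[
\E X_3\leq\frac{2S}{\sqrt s}\sum_{j=1}^q(\E\pi_j)^{1/2}\leq2S\sqrt{q/s}.
\]
Thus $\E X\leq2S-3S\sqrt{q/s}<0$, and some outcome has $X<0$. This completes the proof.

\section{Proof of Theorem~\ref{Thm:Achieve}}\label{Apdx:Achieve}
Consider a \emph{consistent} decoder, which returns any $S$-sparse vector that produces the received signal. We first bound its NMSE. Bounds of this type are known for one-bit and dithered uniform quantizers \cite{Jacques:13,Jacques:2016}. We include the argument for the Lloyd-Max quantizer.

\emph{Step 1: Separation by one measurement.} Let ${\bf u},{\bf u}'$ be unit vectors at distance $\ell>0$, and let ${\bf a}$ be a standard Gaussian vector. We claim that
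\begin{align}\label{eq:Sep}
\mathbb{P}\big({\sf Q}({\bf a}^\T{\bf u})\neq{\sf Q}({\bf a}^\T{\bf u}')\big)\geq c_0\min\{1,2^Q\ell\}.
\end{align}
If $\ell\geq1$, the two measurements have different signs with probability at least $1/3$, and $0\in\mathcal{T}$. Suppose that $\ell<1$.

Split $[-1,1]$ into $J=\lfloor c_12^Q\rfloor$ equal intervals. An interval without a threshold contributes at least $c_2J^{-3}$ to the mean square error of the quantizer, which is at most $C_04^{-Q}$. For $c_1$ small enough, at least half of the intervals therefore contain a threshold. Consequently, the points of $[-1,1]$ within distance $\ell/2$ of $\mathcal{T}$ have total length at least $c_3\min\{1,2^Q\ell\}$. If $J=0$, the threshold at zero gives the same conclusion.

The variables $Y={\bf a}^\T({\bf u}+{\bf u}')/2$ and $Z={\bf a}^\T({\bf u}-{\bf u}')/2$ are independent. The variance of $Y$ lies in $[3/4,1]$, and $|Z|>\ell/2$ with probability at least $0.3$. If this event occurs and $Y$ is within distance $\ell/2$ of $\mathcal{T}$, then $Y+Z$ and $Y-Z$ lie in different cells. This proves \eqref{eq:Sep}.

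\emph{Step 2: Uniform recovery.} We use the following double sampling bound \cite{Blumer:89}. Suppose that a family of events induces at most $\Pi$ subsets of any $2M$ points, and that $pM\geq8$. Then, except with probability $2\Pi\,2^{-pM/2}$, every event of probability more than $p$ contains one of $M$ independent samples.

We apply this to the events in \eqref{eq:Sep}, over all pairs of $S$-sparse unit vectors. On a fixed support, $2M$ measurements define at most $2^{Q+1}M$ affine hyperplanes in $\mathbb{R}^S$, and hence at most $(e2^{Q+1}M/S)^S$ quantized outputs. There are at most $(eN/S)^S$ supports. Counting pairs gives $\Pi\leq e^{6S\Lambda}$.

Take $p=C_1S\Lambda/M$, with $C_1$ large enough that the failure probability is at most $0.01$. If $M\geq CS\Lambda$ with $C$ large, then $p<c_0$. By \eqref{eq:Sep}, any two $S$-sparse unit vectors with the same signal are then within distance $2^{-Q}p/c_0$. Since the norm is transmitted, the consistent decoder satisfies \eqref{eq:NMSE} with
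\[
\sqrt\epsilon=C_2\Lambda S/(2^QM),\qquad C_2=C_1/c_0.
\]

\emph{Step 3: Convergence.} Use this decoder with plain aggregation if $N/S\leq S$ and with pruned aggregation otherwise. In both cases $\kappa\leq4\sqrt{\epsilon W}=4C_2\Lambda\chi\leq\bar\kappa$, provided that $C\geq4C_2$. The NMSE of the resulting decoder is at most $\epsilon$ in the first case and at most $4\epsilon S$ in the second case. Both are at most $\bar\kappa^2/4\leq1/16$. The condition on $\eta$ gives $\omega\leq2\bar\kappa^2\leq1/2$, and Theorem~\ref{Thm:Upper} yields the stated bound.

\end{document}
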